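# How Precisely Can Replicability Be Estimated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive power is the probability that a published finding with a given $p$-value is significant again in a replication. Vu and Faridani (2026) estimate it nonparametrically from $n$ published $t$-ratios. For replications of the original size, their error bound is about $n^{-0.138}$, or $n^{-0.208}$ if publication bias is known. This paper determines the attainable precision separately for every distribution of true effects. We construct a confidence band that is valid in finite samples under unknown step-function publication bias and dependence within articles. At every distribution, its expected length is within a power of $\log n$ of the shortest possible for a valid interval. We then compute this length. For distributions with regular tails it is $n^{-\kappa+o(1)}$, where $\kappa$ has a closed form that depends on the distribution only through its tail. For replications of the original size, $\kappa$ is $1/4$ for heavy-tailed effects, $0.308$ for standard normal effects, and $1/2$ for bounded effects. One procedure attains all these rates without knowing which applies.

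## 1. Introduction

Large collections of published test statistics are increasingly used to forecast whether findings will replicate. Vu and Faridani (2026), henceforth VF, call the replication probability at a given $p$-value *predictive power*, and they estimate it without a parametric model for true effects. At $p=0.05$ they obtain 0.34 for randomized trials in economics and 0.43 to 0.50 for quasi-experiments. Reading such numbers requires an answer to a further question: how precisely can a given literature reveal its own replicability?

The main statistical theorem of VF gives an upper bound. Suppose that replications use $\gamma^2$ times the original sample, that true effects have a bounded density, and that publication probabilities are estimated at rate $n^{-q}$. Their Theorems 2 and B.2 show that a Hermite series estimator is consistent, with error

$$
O_p\Big(n^{-q\log_2\frac{2+2\gamma^2}{1+2\gamma^2}}(\log n)^{3/4}\Big). \tag{1}
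$$

At $\gamma=1$ the exponent is 0.138 for their first-stage rate $q=1/3$, and 0.208 when publication probabilities are known. The bound is the same for all literatures, and it comes with neither a lower bound nor a confidence interval.

We strengthen this theorem in two steps. First, we give an estimator and a confidence band that are optimal, up to logarithms, at *each* distribution of true effects. No condition on smoothness, support or moments is needed. The band competes with every valid interval, including one that is designed for the true distribution and is told the publication probabilities.

Second, we compute the optimal rate. If the density of true effects decays like $e^{-z^2/(2\tau^2)}$, the rate is $n^{-\kappa(\tau,\gamma)+o(1)}$, where

$$
\kappa(\tau,\gamma)=\frac{\operatorname{artanh}(wt)}{2\operatorname{artanh}(t)},\qquad
t=\frac1{\sqrt{1+2\tau^2}},\qquad w=\frac{1+\tau^2}{1+\tau^2+\gamma^2\tau^2}. \tag{2}
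$$

The exponent falls from $1/2$ at $\tau=0$ to $1/(2+2\gamma^2)$ at $\tau=\infty$, and it always exceeds the exponent in (1). Every literature with sub-Gaussian effects therefore beats the worst-case rate by a power of $n$, and it does so with intervals that remain valid when effects are heavy-tailed.

**Related Literature.** This paper draws on two bodies of work. The first studies effect distributions under the selection model of Andrews and Kasy (2019). Besides VF, Faridani (2026) obtains polynomial rates for counterfactual average power. Chen, Guan, van Zwet and Ignatiadis (2025) give intervals with coverage guarantees for replication probabilities. They discard $t$-ratios outside a chosen set, which permits more general selection there than we allow. They build on the $F$-localization principle of Ignatiadis and Wager (2022), and so does our band. Standardizing counts over all intervals is also a familiar device (Rivera and Walther, 2013). Our contribution is the analysis of length.

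The second concerns functionals in deconvolution (Butucea and Comte, 2009; Pensky, 2017; Kang, Polyanskiy and Teh, 2026). The endpoint $1/(2+2\gamma^2)$ is what the standard Fourier calculation gives, and we claim no novelty for that number. Zhang and Volgushev (2026) obtain faster rates at finitely supported distributions. Our benchmark is the Hellinger modulus of Donoho and Liu (1991), localized as in Cai, Low and Xia (2013). Hermite perturbations appear in the lower bounds of Kim (2014). Do and Dao (2026) use Mehler's formula under a Gaussian tail condition to find a sharp exponent for recovering a mixture from its moments. To our knowledge, formula (2) and optimality at every effect distribution are new.

Section 2 describes the model and the benchmark. Section 3 constructs the band. Section 4 computes the rates, Section 5 draws recommendations, and Section 6 concludes.

## 2. Theory

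This section defines the target and the standard against which procedures are judged.

### 2.1 Setup

A finding has a normalized true effect $z$ and a $t$-ratio $\hat z\mid z\sim N(z,1)$. It is published with probability $s(\hat z)$, where $s$ is even and positive. Only $|\hat z|$ is recorded, so we work with the symmetrized distribution $\Pi$ of $z$. It may be any member of the set $\mathcal P$ of symmetric distributions on $\mathbb R$.

Write $f_\Pi(y)=\int\varphi(y-z)\,\Pi(dz)$, where $\varphi$ is the standard normal density. Before selection, $|\hat z|$ has law $F_\Pi$, with density $2f_\Pi$ on $[0,\infty)$. After selection it has law $P_{\Pi,s}$, with density proportional to $sf_\Pi$.

A replication yields a conditionally independent $\hat z_r\mid z\sim N(\gamma z,1)$, where $\gamma>0$. It succeeds if $|\hat z_r|\ge c=1.96$ and $\hat z_r$ has the sign of $\hat z$. With $x=\Phi^{-1}(1-p/2)$, predictive power is

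$$
r_\Pi(p)=\frac{\int h\,d\Pi}{f_\Pi(x)},\qquad h(z)=\Phi(\gamma z-c)\,\varphi(x-z). \tag{3}
$$

This is the representation of VF. It needs no density: multiply $(z,\hat z,\hat z_r)$ by an independent random sign and apply Bayes' rule at $\hat z=x$.

**Assumption 1.** *Each of $X_1,\dots,X_n$ has law $P_{\Pi,s}$. The observations fall into fixed, mutually independent groups (articles) of size at most a known $L$.*

**Assumption 2.** *The function $s$ belongs to the class $\mathcal S$ of even step functions with known thresholds $0<v_1<\dots<v_M$ and unknown heights in $[\underline s,1]$, where $\underline s>0$ is known.*

These are the sampling scheme and the selection model of VF's application. Section 4.2 treats other selection functions.

### 2.2 A Benchmark for Each Literature

Let $H(G,\Pi)=\|\sqrt{f_G}-\sqrt{f_\Pi}\|_2$, and define

$$
\omega_\Pi(\varepsilon)=\sup\{|r_G(p)-r_\Pi(p)|:\ G\in\mathcal P,\ H(G,\Pi)\le\varepsilon\}.
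$$

Let $N_n(\Pi)=\{G\in\mathcal P:H(G,\Pi)\le n^{-1/2}\}$. A sample of size $n$ cannot reliably separate these distributions from $\Pi$, even without publication bias. The benchmark $\omega_\Pi(n^{-1/2})$ measures how far predictive power moves among them.

## 3. Estimation and Inference

This section constructs the band and shows that it attains the benchmark. Appendix A contains the proofs.

### 3.1 The Confidence Band

For finite measures on $[0,\infty)$, let

$$
d(P,Q)=\sup_I\big|\sqrt{P(I)}-\sqrt{Q(I)}\big|,
$$

where $I$ ranges over all intervals, bounded or not. Let $P_n$ be the empirical distribution, and set

$$
\varepsilon_n=\sqrt{\frac{L\log(2n^3)}n}+\sqrt{\frac2n},\qquad
\mathcal C_n=\{G\in\mathcal P:\ d(P_n,P_{G,s'})<\varepsilon_n\text{ for some }s'\in\mathcal S\}.
$$

The band $B_n(p)$ is the smallest closed interval containing $\{r_G(p):G\in\mathcal C_n\}$, or $[0,1]$ if $\mathcal C_n$ is empty. The estimator $\hat r(p)$ is its midpoint. There is no series cutoff to choose and no first-stage estimate of publication bias.

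### 3.2 Optimality

**Theorem 1 (Optimality at Every Distribution).** *Let Assumptions 1 and 2 hold.*

*(i) For all $n$, $\Pi$ and $s$, with probability at least $1-1/n$ the band contains $r_\Pi(p)$ simultaneously for all $p\in(0,1)$ and $\gamma>0$.*

*Now fix $\gamma>0$, $p_0\in(0,1)$ and $m_0>0$. There is a constant $C$, depending only on these numbers, $L$ and $\mathcal S$, such that the following hold for all $n\ge C$, $p\in[p_0,1)$, $s\in\mathcal S$ and $\Pi\in\mathcal P$ with $f_\Pi(0)\ge m_0$.*

*(ii) The band and the estimator satisfy*

$$
\sup_{G\in N_n(\Pi)}\mathbb E_{G,s}\Big[\operatorname{length}B_n(p)+|\hat r(p)-r_G(p)|\Big]\le C(\log n)^{15}\,\omega_\Pi(n^{-1/2}).
$$

*(iii) Suppose the observations are independent. Let $\tilde B$ be any interval with coverage at least $0.95$ under $(G,s)$ for every $G\in\mathcal P$, and let $\tilde r$ be any estimator. Both may depend on $\Pi$ and $s$. Then*

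$$
\mathbb E_{\Pi,s}\operatorname{length}\tilde B\ge\frac{\omega_\Pi(n^{-1/2})}{C},\qquad
\sup_{G\in N_n(\Pi)}\mathbb E_{G,s}|\tilde r-r_G(p)|\ge\frac{\omega_\Pi(n^{-1/2})}{C}.
$$

Since $f_\Pi(0)>0$ always, no distribution is excluded. Ignorance of both $\Pi$ and the publication probabilities thus costs at most a logarithmic factor. We have not tried to minimize the power 15.

**Remark 1.** Part (ii) is delicate because a ball in $d$ need not be small in Hellinger distance when effects are widely dispersed. The proof splices each $G\in\mathcal C_n$ smoothly into $\Pi$ far from the origin. The spliced distribution is close to $\Pi$ in Hellinger distance and has almost the same predictive power as $G$.

## 4. Results

### 4.1 The Exact Exponent

Define the tail scale

$$
\tau(\Pi)=\inf\Big\{\tau>0:\int e^{z^2/(2\tau^2)}\,\Pi(dz)<\infty\Big\}\in[0,\infty].
$$

Say that $\Pi$ has *regular tails* if, outside some bounded interval, it has a density $\pi$ for which $z^{-2}\log\pi(z)$ has a limit in $[-\infty,0]$. The limit is then $-1/(2\tau(\Pi)^2)$. Bounded distributions, finite normal mixtures, and Laplace, Student and symmetrized gamma distributions all qualify, with or without an atom at zero. Extend (2) by continuity, so that $\kappa(0,\gamma)=1/2$ and $\kappa(\infty,\gamma)=1/(2+2\gamma^2)$.

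**Theorem 2 (Tails Determine the Rate).** *Fix $p\in(0,1)$, $\gamma>0$ and $\Pi\in\mathcal P$. Write $\tau=\tau(\Pi)$ and $\kappa=\kappa(\tau,\gamma)$.*

*(i) We have $\omega_\Pi(n^{-1/2})\le n^{-\kappa+o(1)}$.*

*(ii) If $\Pi$ has regular tails, then $\omega_\Pi(n^{-1/2})=n^{-\kappa+o(1)}$.*

*(iii) Suppose $0<\tau<\infty$, $\Pi$ dominates a positive multiple of $N(0,\tau^2)$, and $\Pi(|z|>u)=O(e^{-u^2/(2\tau^2)})$. Then for some $C$ and all large $n$,*

$$
C^{-1}n^{-\kappa}(\log n)^{-5/4}\le\omega_\Pi(n^{-1/2})\le Cn^{-\kappa}(\log n)^2.
$$

*Moreover, $\kappa(\tau,\gamma)$ is strictly decreasing in $\tau$.*

Appendix B contains the proof. Theorems 1 and 2 together give the following.

**Corollary 1.** *Under Assumptions 1 and 2, the expected length of $B_n(p)$ and the mean absolute error of $\hat r(p)$ are at most $n^{-\kappa(\tau(\Pi),\gamma)+o(1)}$ for every $\Pi$. If $\Pi$ has regular tails, no valid interval and no estimator achieves a larger exponent in the sense of Theorem 1(iii).*

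The role of the tail can be seen from the lower bound. The hardest alternative to detect differs from $\Pi$ by an oscillation that extends to $|z|$ of order $\sqrt{\log n}$. Its negative parts must be subtracted from mass that $\Pi$ actually has. Thin tails leave little to subtract, and the data reveal that they are thin. Smoothness of $\Pi$ gives no such protection.

**Table 1. Rate Exponents for Replications of the Original Size**

| Tail scale $\tau$ | 0 | 0.5 | 1 | 2 | $\infty$ |
|---|---|---|---|---|---|
| Optimal, unknown step heights (Corollary 1) | 0.500 | 0.362 | 0.308 | 0.270 | 0.250 |
| Kolmogorov band, at most (Theorem 4) | | 0.333 | 0.290 | 0.264 | |
| VF, known $s$ | 0.208 | 0.208 | 0.208 | 0.208 | 0.208 |
| General $s$, $q=1/3$ (Theorem 3) | 0.333 | 0.241 | 0.205 | 0.180 | 0.167 |
| VF, $q=1/3$ | 0.138 | 0.138 | 0.138 | 0.138 | 0.138 |

*Notes:* An entry $k$ denotes the rate $n^{-k+o(1)}$. The VF rows report the guarantee (1).

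### 4.2 Additional Results

The first additional result covers selection functions that are not steps, under the first-stage condition of VF. Given a positive estimate $\hat s$, let $\hat F_n$ put mass proportional to $1/\hat s(X_i)$ on $X_i$. Let $\check\Pi\in\mathcal P$ minimize $d(\hat F_n,F_G)$ to within $1/n$.

**Theorem 3 (General Selection).** *Let Assumption 1 hold, with $s$ any even measurable function taking values in $[\underline s,1]$ for some $\underline s>0$. Suppose $\sup|1/\hat s-1/s|=O_p(n^{-q})$ with $0<q\le1/2$. Then for every $\Pi$, $p$ and $\gamma$,*

$$
r_{\check\Pi}(p)-r_\Pi(p)=O_p\big((\log n)^{11}\omega_\Pi(n^{-q})\big)=O_p\big(n^{-2q\kappa(\tau(\Pi),\gamma)+o(1)}\big).
$$

This improves on (1) in every case. Indeed, with $\alpha=1/(1+\gamma^2)$,

$$
2\kappa\ge\alpha>-\log_2(1-\alpha/2)=\log_2\frac{2+2\gamma^2}{1+2\gamma^2}.
$$

The strict inequality holds because $-\log_2(1-\alpha/2)$ is strictly convex and equals $\alpha$ at 0 and 1.

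The second result shows that the choice of distance matters. A standard $F$-localization uses the Kolmogorov distance, with radius $1.36\,n^{-1/2}$ at the 95% level. Let $\kappa_K$ be (2) with $t$ replaced by $(1+\tau^2)^{-1/2}$.

**Theorem 4 (Kolmogorov Bands Are Longer).** *Let the observations be independent, let $s\in\mathcal S$ be known, and let $\Pi$ have regular tails with $0<\tau(\Pi)<\infty$. Form the band over $\mathcal P$ using the Kolmogorov distance and any radius of at least $n^{-1/2}$. With probability at least $0.6$, its length at $p$ is at least $n^{-\kappa_K-o(1)}$. Moreover, $\kappa_K<\kappa$.*

## 5. Recommendations

**Recommendation 1.** *Accompany nonparametric estimates of predictive power with an interval that is valid for all effect distributions.*

By Corollary 1, attainable precision differs across literatures by powers of $n$. The number of $t$-ratios alone is therefore a poor guide to it.

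**Recommendation 2.** *Use the information in large $t$-ratios, including their absence.*

The square roots in $d$ make the constraints tight where observations are rare. Theorem 4 shows that a uniform tolerance loses a power of $n$, even when the target is a just-significant finding.

## 6. Conclusion

Predictive power can be estimated almost as well as if the analyst had designed the procedure for the literature at hand and knew its publication probabilities. For regular tails, the resulting exponent is given by (2). Coverage holds in finite samples, but the comparisons of length are asymptotic, and we have not evaluated the band on data. The sharp logarithmic factors remain open.

## References

Andrews, I., and M. Kasy (2019). "Identification of and Correction for Publication Bias." *American Economic Review* 109.

Beauchard, K., P. Jaming, and K. Pravda-Starov (2021). "Spectral Estimates for Finite Combinations of Hermite Functions and Null-Controllability of Hypoelliptic Quadratic Equations." *Studia Mathematica* 260. Numbering follows arXiv:1804.04895.

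Butucea, C., and F. Comte (2009). "Adaptive Estimation of Linear Functionals in the Convolution Model and Applications." *Bernoulli* 15.

Cai, T. T., M. G. Low, and Y. Xia (2013). "Adaptive Confidence Intervals for Regression Functions under Shape Constraints." *Annals of Statistics* 41.

Chen, H., J. Guan, E. van Zwet, and N. Ignatiadis (2025). "Empirical Bayes Learning from Selectively Reported Confidence Intervals." arXiv:2512.13622.

Do, N. T., and Q. H. Dao (2026). "Optimal Recovery from Moments and Polynomial-Time Density Estimation for Gaussian Location Mixtures." arXiv:2611.36890.

Donoho, D. L., and R. C. Liu (1991). "Geometrizing Rates of Convergence, II." *Annals of Statistics* 19.

Faridani, S. (2026). "Testing for Underpowered Literatures." arXiv:2406.13122.

Ignatiadis, N., and S. Wager (2022). "Confidence Intervals for Nonparametric Empirical Bayes Analysis." *Journal of the American Statistical Association* 117.

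Indritz, J. (1961). "An Inequality for Hermite Polynomials." *Proceedings of the American Mathematical Society* 12.

Kang, B., Y. Polyanskiy, and A. Teh (2026). "Function Estimation in the Empirical Bayes Setting." arXiv:2601.18689.

Kim, A. K. H. (2014). "Minimax Bounds for Estimation of Normal Mixtures." *Bernoulli* 20.

Massart, P. (1990). "The Tight Constant in the Dvoretzky–Kiefer–Wolfowitz Inequality." *Annals of Probability* 18.

Pensky, M. (2017). "Minimax Theory of Estimation of Linear Functionals of the Deconvolution Density with or without Sparsity." *Annals of Statistics* 45.

Rivera, C., and G. Walther (2013). "Optimal Detection of a Jump in the Intensity of a Poisson Process or in a Density with Likelihood Ratio Statistics." *Scandinavian Journal of Statistics* 40.

Vu, P., and S. Faridani (2026). "How Replicable Are Statistically Significant Findings?" arXiv:2608.23257.

Zhang, Y., and S. Volgushev (2026). "Adaptivity of the NPMLE to Finitely Discrete Mixing Distributions in Gaussian/Poisson Mixtures." arXiv:2604.12087.

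## Appendix A. Proofs of Theorems 1 and 3

Throughout the appendices, $\varepsilon$ is below a small constant, $\ell=\log(1/\varepsilon)$, and $r_G=r_G(p)$. In this appendix $f_\Pi(0)\ge m_0$, and $\lesssim$ hides constants that depend only on $\gamma,p_0,m_0,L$ and $\mathcal S$.

Formula (3) makes sense for any nonzero finite measure $G$ and is unchanged by rescaling $G$. We use three elementary facts, the second of which holds in any normed space:

$$
r_G-r_\Pi=\frac{\int h\,d(G-\Pi)-r_\Pi\,(f_G(x)-f_\Pi(x))}{f_G(x)}, \tag{A.1}
$$

$$
\Big\|\frac u{\|u\|}-\frac v{\|v\|}\Big\|\le\frac{2\|u-v\|}{\|v\|}, \tag{A.2}
$$

$$
h(z)=\int_c^\infty\varphi(v-\gamma z)\,\varphi(x-z)\,dv. \tag{A.3}
$$

**Proof of Theorem 1.** (i) By Lemma A.2 with $g\equiv1$, the event $d(P_n,P_{\Pi,s})<\varepsilon_n$ has probability at least $1-1/n$. On this event $\Pi\in\mathcal C_n$.

(ii) On the same event, every $G\in\mathcal C_n$ satisfies $d(P_{G,s'},P_{\Pi,s})\le2\varepsilon_n$ for some $s'\in\mathcal S$. Lemma A.4 gives $d(F_G,F_\Pi)\lesssim n^{-1/2}(\log n)^{5/2}$. Lemmas A.5 and A.1(c) then give

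$$
|r_G-r_\Pi|\lesssim(\log n)^{10+5}\,\omega_\Pi(n^{-1/2}).
$$

The complementary event adds at most $2/n$ to the expectation, which Lemma A.1(d) absorbs. This proves the bound when the truth is $\Pi$.

If the truth is $G\in N_n(\Pi)$, then $f_G(0)\ge m_0/2$ by Lemma A.1(b). Also $\omega_G(n^{-1/2})\le2\omega_\Pi(2n^{-1/2})\le16\,\omega_\Pi(n^{-1/2})$. Apply the bound just proved at $G$.

(iii) Take $G$ with $H(G,\Pi)\le\sqrt{\underline s}/(8\sqrt n)$. Applying (A.2) to $\sqrt{sf_G}$ and $\sqrt{sf_\Pi}$ shows that the published laws are within $1/(4\sqrt n)$ in Hellinger distance. The laws of the samples are therefore within $1/4$ in total variation.

Under $\Pi$, the interval $\tilde B$ thus contains both $r_\Pi$ and $r_G$ with probability at least $0.65$. Likewise, the risks of $\tilde r$ at $\Pi$ and $G$ sum to at least $\frac34|r_G-r_\Pi|$. Take the supremum over $G$ and use Lemma A.1(c). ∎

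**Proof of Theorem 3.** Apply Lemma A.2 with $g=\underline s/s$. Then $Q$ is a multiple of $F_\Pi$ with total mass at least $\underline s$. Replacing $s$ by $\hat s$ multiplies the weights in $Q_n$ by $1+O_p(n^{-q})$, uniformly. The resulting measure is within $O_p(n^{-q}\sqrt{\log n})$ of $Q$ in $d$.

Since $d$ also controls total mass, the same bound holds for $d(\hat F_n,F_\Pi)$. By the triangle inequality it holds for $d(F_{\check\Pi},F_\Pi)$. Lemmas A.5 and A.1(c) give the first claim, and Theorem 2(i) gives the second. ∎

**Lemma A.1.**

*(a) $f_\Pi(y)\ge m_0e^{-y^2/2}$.*

*(b) If $H(G,\Pi)\le\varepsilon$, then $\|f_G-f_\Pi\|_\infty\lesssim\varepsilon\sqrt\ell$. Also, $\omega_\Pi(\varepsilon)\lesssim\varepsilon^{1/(1+\gamma^2)}\sqrt\ell$.*

*(c) If $\lambda\ge1$ and $\lambda\varepsilon$ is small, then $\omega_\Pi(\lambda\varepsilon)\le2\lambda^2\omega_\Pi(\varepsilon)$.*

*(d) $\omega_\Pi(\varepsilon)\gtrsim\varepsilon$.*

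*Proof.* (a) By symmetry, $f_\Pi(y)=e^{-y^2/2}\int\cosh(yz)\varphi(z)\,\Pi(dz)$.

(b) Since $\|f_G-f_\Pi\|_1\le2\varepsilon$, the characteristic functions of $G$ and $\Pi$ differ by at most $2\min(1,\varepsilon e^{\xi^2/2})$. By Fourier inversion, the integral against $G-\Pi$ of a normal density with variance $\alpha\le1$ is bounded in absolute value by

$$
\int e^{-\alpha\xi^2/2}\min(1,\varepsilon e^{\xi^2/2})\,d\xi\lesssim\varepsilon^\alpha\sqrt\ell,
$$

where we split the integral at $\xi^2=2\ell$. The case $\alpha=1$ is the first claim. By (A.3), $h$ is a mixture of normal densities with variance $1/(1+\gamma^2)$ and total weight $\int h\le1$. The second claim follows from (A.1) and (a).

(c) The mixture $G_b=(1-b)\Pi+bG$ satisfies

$$
r_{G_b}-r_\Pi=b\,\frac{f_G(x)}{f_{G_b}(x)}\,(r_G-r_\Pi). \tag{A.4}
$$

If $H(G,\Pi)\le\lambda\varepsilon$ and $b=\lambda^{-2}$, convexity of $H^2$ gives $H(G_b,\Pi)\le\varepsilon$. The ratio of densities in (A.4) is at least $1/2$, by (a) and (b).

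(d) The point mass at zero has predictive power $\Phi(-c)$. The uniform distribution on $\{-1,1\}$ has predictive power at least $\frac12[\Phi(\gamma-c)+\Phi(-\gamma-c)]>\Phi(-c)$. So one of the two, call it $G$, has $|r_G-r_\Pi|\gtrsim1$. By (a), $H(G_b,\Pi)^2\le b^2\int f_G^2/f_\Pi\lesssim b^2$. Apply (A.4) with $b$ a small multiple of $\varepsilon$. ∎

**Lemma A.2.** *Let $g:[0,\infty)\to(0,1]$ be measurable, $dQ=g\,dP_{\Pi,s}$ and $dQ_n=g\,dP_n$. Under Assumption 1, $\Pr(d(Q_n,Q)\ge\varepsilon_n)\le1/n$.*

*Proof.* For a fixed interval $I$, the variable $nQ_n(I)/L$ is a sum of independent $[0,1]$-valued variables, one for each article. Let $\mu$ be its mean. Chernoff's bound for the tail beyond $y$, on either side of $\mu$, has exponent $y\log(y/\mu)-y+\mu\ge(\sqrt y-\sqrt\mu)^2$. With $u^2=L\log(2n^3)/n$, it follows that

$$
\Pr\big(|\sqrt{Q_n(I)}-\sqrt{Q(I)}|\ge u\big)\le2e^{-nu^2/L}=n^{-3}.
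$$

Divide $[0,\infty)$ into $n$ intervals of equal $Q$-mass, and take a union bound over the at most $n^2$ runs of consecutive intervals. Any interval is sandwiched between two runs, the inner one possibly empty, whose masses differ by at most $2/n$. This adds at most $\sqrt{2/n}$. ∎

**Lemma A.3.** *Let $\Delta=\theta f_G-f_\Pi$ with $0<\theta\le\underline s^{-2}$. Let $J$ be a closed interval of length $\rho\in(0,1]$. Suppose $|\int_I\Delta|\le\delta$ for all intervals $I\subset J$, where $\delta\ge\varepsilon^2$. Then $|\Delta(y+i\xi)|\lesssim\ell^2\delta/\rho$ for $y\in J$ and real $\xi$ with $|\xi|\le\rho/\ell^2$.*

*Proof.* The function $\Delta$ is entire, and

$$
|\Delta(y+i\xi)|\lesssim e^{\xi^2/2}\qquad(y,\xi\in\mathbb R). \tag{A.5}
$$

Fix $y\in J$. The primitive $\Psi(u)=\int_y^{y+u}\Delta$ is bounded by a constant on the complex disc $|u|\le8$. Let $Q$ be its Taylor polynomial of degree $K=\lceil2\ell\rceil$. Cauchy's estimates give $|\Psi-Q|+|\Psi'-Q'|\lesssim e^{-K}\le\delta$ on $|u|\le1$.

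Hence $|Q|\lesssim\delta$ on $J-y$. Iterating Markov's inequality for polynomials gives $|Q^{(j)}(0)|\lesssim(2K^2/\rho)^j\delta$, with a constant free of $j$. Summing the Taylor series of $Q'$,

$$
|Q'(i\xi)|\lesssim\delta\,(2K^2/\rho)\,e^{2K^2|\xi|/\rho}\lesssim\ell^2\delta/\rho.
$$

Since $\Delta(y+i\xi)=\Psi'(i\xi)$, the claim follows. ∎

**Lemma A.4 (Removing Selection).** *If $s,s'\in\mathcal S$ and $d(P_{G,s'},P_{\Pi,s})\le\varepsilon$, then $d(F_G,F_\Pi)\lesssim\varepsilon\ell^2$.*

*Proof.* The thresholds cut $[0,\infty)$ into cells $I_1,\dots,I_{M+1}$. On each cell, a published law equals the unselected law times a constant in $[\underline s,1/\underline s]$. So there are $\theta_j\in[\underline s^2,\underline s^{-2}]$ such that

$$
\big|\sqrt{\theta_jF_G(I)}-\sqrt{F_\Pi(I)}\big|\lesssim\varepsilon\qquad\text{for all intervals }I\subset I_j. \tag{A.6}
$$

In particular, $|\int_I(\theta_jf_G-f_\Pi)|\lesssim\varepsilon$. Apply Lemma A.3 on intervals of fixed length on each side of $v_j$ to obtain

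$$
|\theta_jf_G(v_j)-f_\Pi(v_j)|+|\theta_{j+1}f_G(v_j)-f_\Pi(v_j)|\lesssim\varepsilon\ell^2.
$$

By Lemma A.1(a) this forces $f_G(v_j)\gtrsim1$, and then $|\theta_j-\theta_{j+1}|\lesssim\varepsilon\ell^2$. Taking $I=I_j$ in (A.6) and summing gives $|\sum_j\theta_jF_G(I_j)-1|\lesssim\varepsilon$. Hence $|\theta_j-1|\lesssim\varepsilon\ell^2$ for every $j$.

Now (A.6) gives the claim for intervals within a cell. For a general interval, split it at the thresholds and use the triangle inequality in $\mathbb R^{M+1}$. ∎

**Lemma A.5 (Splicing).** *If $G\in\mathcal P$ and $d(F_G,F_\Pi)\le\varepsilon$, then $|r_G-r_\Pi|\lesssim\ell^{10}\omega_\Pi(\varepsilon)$.*

*Proof.* Let $\Delta=f_G-f_\Pi$ and $A=f_G+f_\Pi+\varepsilon^2$.

*Step 1: a pointwise bound.* If $|y'-y|\le\ell^{-1/2}$, then

$$
\varphi(y'-z)\le e^{5/2}\varphi(y-z)+\varepsilon^2.
$$

The first term suffices when $|y'-z|\le2\sqrt\ell$, and the second suffices otherwise. So for $y\ge0$ and any interval $I\subset J=[y,y+\ell^{-1/2}]$,

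$$
\Big|\int_I\Delta\Big|\le\varepsilon\big(\sqrt{F_G(J)}+\sqrt{F_\Pi(J)}\big)\lesssim\varepsilon\sqrt{A(y)}.
$$

Put $\delta_1=\varepsilon\ell^{5/2}$. Lemma A.3 and symmetry give $|\Delta(y+i\xi)|\lesssim\delta_1\sqrt{A(y)}$ for all real $y$ and $|\xi|\le\ell^{-5/2}$. Since $A\le2f_\Pi+\varepsilon^2+|\Delta|$, the case $\xi=0$ implies $\sqrt A\lesssim\sqrt{f_\Pi}+\delta_1$. Therefore

$$
|\Delta(y+i\xi)|\lesssim\delta_1\big(\sqrt{f_\Pi(y)}+\delta_1\big)\qquad(|\xi|\le\ell^{-5/2}). \tag{A.7}
$$

*Step 2: the splice.* Let $W=2\ell^3$, $R=4W\sqrt\ell$, and $\chi(z)=\Pr(|z+WZ|\le R)$ with $Z\sim N(0,1)$. Then $1-\chi\le\varepsilon^2$ on $|z|\le R/2$, and $\chi\le\varepsilon^2$ on $|z|\ge3R/2$. Define the nonnegative symmetric measure

$$
\tilde G=\chi G+(1-\chi)\Pi,\qquad\tilde\Delta=f_{\tilde G}-f_\Pi.
$$

Fourier inversion of $\chi$ and the identity $e^{i\xi z}\varphi(y-z)=e^{i\xi y-\xi^2/2}\varphi(y+i\xi-z)$ give

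$$
\tilde\Delta(y)=\int\frac{\sin R\xi}{\pi\xi}\,e^{-W^2\xi^2/2}\,e^{i\xi y-\xi^2/2}\,\Delta(y+i\xi)\,d\xi.
$$

The product of the first two factors is at most $Re^{-W^2\xi^2/2}$ in absolute value. This function has integral $O(\sqrt\ell)$, of which $O(\varepsilon^2\sqrt\ell)$ comes from $|\xi|>\ell^{-5/2}$. Use (A.5) on that range and (A.7) elsewhere. With $\delta_2=\varepsilon\ell^3$, we obtain $|\tilde\Delta|\lesssim\delta_2(\sqrt{f_\Pi}+\delta_2)$. Consequently

$$
\big|\sqrt{f_{\tilde G}}-\sqrt{f_\Pi}\big|\le\min\big(|\tilde\Delta|/\sqrt{f_\Pi},\ |\tilde\Delta|^{1/2}\big)\lesssim\delta_2.
$$

The region $|y|\le2R$ thus contributes $O(R\delta_2^2)=O(\varepsilon^2\ell^{19/2})$ to $\|\sqrt{f_{\tilde G}}-\sqrt{f_\Pi}\|_2^2$. The rest contributes at most

$$
\int_{|y|>2R}|\tilde\Delta|\le\int\chi(z)\Pr(|z+Z|>2R)\,(G+\Pi)(dz)\le2\varepsilon^2.
$$

By (A.2), the normalization $G^*$ of $\tilde G$ satisfies $H(G^*,\Pi)\lesssim\varepsilon\ell^5$.

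*Step 3: predictive power.* For small $\varepsilon$ we have $x\le R/4$, so $(1-\chi(z))\varphi(x-z)\le\varepsilon^2$ for all $z$. Passing from $G$ to $\tilde G$ therefore changes the numerator and denominator of (3) by $O(\varepsilon^2)$. Also $f_G(x)\gtrsim1$, by (A.7) and Lemma A.1(a). Hence

$$
|r_G-r_\Pi|\le\omega_\Pi(C\varepsilon\ell^5)+C\varepsilon^2.
$$

Parts (c) and (d) of Lemma A.1 finish the proof. ∎

## Appendix B. Proofs of Theorems 2 and 4

Here $p$, $\gamma$ and $\Pi$ are fixed, and constants may depend on them. Let $e_k(u)=\psi_k(u)e^{-u^2/2}$ be the orthonormal Hermite functions, where $\psi_k$ is a polynomial of degree $k$ with simple real zeros. They satisfy $|e_k|\le1$ (Indritz, 1961) and $-e_k''+u^2e_k=(2k+1)e_k$. For even $k$, $|e_k(0)|\asymp k^{-1/4}$. Mehler's formula states that, for $\eta>0$ and complex $u,v$,

$$
\sum_{k\ge0}e^{-\eta k}e_k(u)e_k(v)=\frac1{\sqrt{\pi(1-e^{-2\eta})}}\exp\Big(-\frac{u^2+v^2}{2\tanh\eta}+\frac{uv}{\sinh\eta}\Big). \tag{B.1}
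$$

Given a scale $\tau\in(0,\infty)$, put $a=\tau^{-2}$, so that $w=(1+a)/(1+a+\gamma^2)$. For $t\in(0,1)$ define

$$
\eta=\operatorname{artanh}t,\quad\zeta=\operatorname{artanh}(wt),\quad\mu=\sqrt{(1+a)t},\quad\nu=\frac{\sinh\eta}\mu,\quad\beta=1-\frac{\cosh^2\eta}{1+a}.
$$

Then $0<\zeta<\eta$ and $\nu^2/t=1-\beta$. Formula (B.1) becomes

$$
e^{\beta y^2/2}\,\varphi(y-z)\,e^{-az^2/2}=c_0\sum_{k\ge0}e^{-\eta k}e_k(\nu y)e_k(\mu z) \tag{B.2}
$$

for a constant $c_0>0$. Except in the proof of Theorem 4, we take $t=(1+2\tau^2)^{-1/2}$. For this choice,

$$
\zeta/\eta=2\kappa(\tau,\gamma),\qquad\beta=\frac1{2(1+\tau^2)}=t\nu^2. \tag{B.3}
$$

Finally, let

$$
U_k(z)=e^{az^2/2}e_k(\mu z),\qquad h_k=\mu\int h(z)e^{-az^2/2}e_k(\mu z)\,dz.
$$

**Proof of Theorem 2.** As $\tau\to0$, we have $1-t\sim\tau^2$ and $1-wt\sim(1+\gamma^2)\tau^2$, so $\kappa\to1/2$. As $\tau\to\infty$, we have $t\to0$ and $w\to1/(1+\gamma^2)$. Thus $\kappa$ is continuous on $[0,\infty]$.

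(i) If $\tau(\Pi)=\infty$, use Lemma A.1(b). Otherwise apply Lemma B.3 at scales decreasing to $\tau(\Pi)$.

(ii) If $\tau(\Pi)=0$, use Lemma A.1(d). Otherwise regular tails imply the hypothesis of Lemma B.4 at every scale below $\tau(\Pi)$. Let the scale increase to $\tau(\Pi)$.

(iii) The lower bound is Lemma B.4 with $z_0=0$. For the upper bound, apply Lemma B.3 at scale $\tau+1/\ell$. Integrating the tail bound shows that we may take $B=O(\ell)$. Since $\kappa$ is smooth, the change of scale alters $\varepsilon^{2\kappa}$ by a bounded factor.

For monotonicity, let $0<\tau_1<\tau_2<\infty$ and $\Pi=N(0,\tau_1^2)$. Lemma B.4 at $\tau_1$ and Lemma B.3 at $\tau_2$ give $\kappa(\tau_1,\gamma)\ge\kappa(\tau_2,\gamma)$. A nonconstant, nonincreasing real-analytic function is strictly decreasing. ∎

**Proof of Theorem 4.** Fix $\tau<\tau(\Pi)$ and take $t=(1+\tau^2)^{-1/2}$, so that $\beta=0$. Use the construction in the proof of Lemma B.4, with $k=(\frac12\log n+\log\log n)/\eta+O(1)$ chosen by Lemma B.1.

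By Cauchy–Schwarz and $\int(1+u^2)e_j^2=j+3/2$, we have $\|e_j\|_1\lesssim\sqrt{1+j}$. So (B.7) gives $\|\Delta\|_1\lesssim\sqrt k\,e^{-\eta k}=o(n^{-1/2})$. By (A.2), the laws $P_{G,s}$ and $P_{\Pi,s}$ are within $o(n^{-1/2})$ in total variation.

The Kolmogorov distance between $P_n$ and $P_{\Pi,s}$ exceeds $u/\sqrt n$ with probability at most $2e^{-2u^2}$ (Massart, 1990). Take $u=0.9$. For large $n$, the band then contains both $r_\Pi$ and $r_G$ with probability at least $0.6$. By (B.8), these differ by at least $n^{-\zeta/(2\eta)-o(1)}$. Let $\tau$ increase to $\tau(\Pi)$.

For fixed $w$, the derivative $d\zeta/d\eta=w(1-t^2)/(1-w^2t^2)$ is strictly decreasing, and $\zeta=0$ at $\eta=0$. So $\zeta/\eta$ is strictly decreasing in $t$, which gives $\kappa_K<\kappa$. ∎

**Lemma B.1 (Coefficients).** *For any $t\in(0,1)$, $|h_k|\lesssim e^{-\zeta k}$. Moreover, there is an even $k_0$ such that, for every large even $k$, some $j\in\{k,k+k_0\}$ has $|h_j|\gtrsim j^{-5/4}e^{-\zeta j}$.*

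*Proof.* Note that $\mu^2/\tanh\zeta=1+a+\gamma^2$. In (A.3), substitute $u=(x+\gamma v)\sinh\zeta/\mu$. Then (B.1), with $\zeta$ in place of $\eta$, gives

$$
\varphi(v-\gamma z)\varphi(x-z)e^{-az^2/2}=\text{const}\cdot\exp\Big(-\frac{v^2}2+\frac{u^2}{2\tanh\zeta}\Big)\sum_ke^{-\zeta k}e_k(u)e_k(\mu z).
$$

The coefficient of $v^2/2$ in the exponential is $-1+(1-w)/(1-w^2t^2)$, which is negative. Hence

$$
h_k=e^{-\zeta k}\int_{u_0}^\infty Ve_k,\qquad u_0=(x+\gamma c)\sinh\zeta/\mu>0,
$$

where $V$ is a positive multiple of a normal density. The upper bound follows.

Now let $k$ be even and $\Lambda=\sqrt{2k+1}$. The differential equation for $e_k$ gives

$$
e_k(u)=e_k(0)\cos\Lambda u+\Lambda^{-1}\int_0^u\sin(\Lambda(u-v))\,v^2e_k(v)\,dv.
$$

For large $k$ it follows that $|e_k|\lesssim|e_k(0)|$ on $[0,u_0]$ and that $e_k'(u_0)=-e_k(0)[\Lambda\sin\Lambda u_0+O(1)]$. With $V_1=-V''+u^2V$, integration by parts gives

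$$
\Lambda^2\int_{u_0}^\infty Ve_k=V(u_0)e_k'(u_0)-V'(u_0)e_k(u_0)+\int_{u_0}^\infty V_1e_k.
$$

The same identity with $V_1$ in place of $V$ shows that the last integral is $O(|e_k(0)|)$. Thus

$$
h_k=-e^{-\zeta k}\Lambda^{-2}e_k(0)\big[V(u_0)\Lambda\sin\Lambda u_0+O(1)\big].
$$

Passing from $k$ to $k+k_0$ moves the phase $\Lambda u_0$ by $(1+o(1))k_0u_0/\Lambda$. Since $|\sin\theta|+|\sin\theta'|\ge|\sin(\theta-\theta')|$, one of the two indices has $\Lambda|\sin\Lambda u_0|\ge k_0u_0/3$. Choose $k_0$ large enough for this term to dominate the $O(1)$. ∎

The next lemma bounds an approximation error by a square, as in the classical Chebyshev–Markov–Stieltjes argument. The mean of that square is itself controlled by the data, so competing distributions need no tail condition.

**Lemma B.2 (Approximation).** *For $m\ge1$ let $S_m(z)=e^{az^2/2}e_m(\mu z/\sqrt2)^2$. There are coefficients with $|\tilde h_k|\lesssim me^{-\zeta k}$ such that*

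$$
\Big|h(z)-\sum_{k<2m}\tilde h_kU_k(z)\Big|\lesssim me^{-2\zeta m}S_m(z)\qquad\text{for all }z\in\mathbb R. \tag{B.4}
$$

*Proof.* Put $v=\mu z/\sqrt2$ and $\Psi(v)=h(z)e^{(\mu^2-a)z^2/2}$. Since $\mu^2-a<1$ and $h(z)\le\varphi(x-z)$, the function $\Psi$ has Gaussian decay on $\mathbb R$. By (A.3) it is entire, and for real $X,Y$,

$$
|\Psi(X+iY)|\le\Psi(X)\,e^{(\coth\zeta-1)Y^2}.
$$

Let $Q$ be the polynomial of degree below $2m$ that matches $\Psi$ and $\Psi'$ at the zeros of $\psi_m$. For real $v$, Hermite's remainder formula reads

$$
\Psi(v)-Q(v)=\frac{\psi_m(v)^2}{2\pi i}\oint\frac{\Psi(u)\,du}{\psi_m(u)^2(u-v)}.
$$

Use a rectangular contour with horizontal sides at heights $\pm Y$, and send the vertical sides to infinity. This gives

$$
|\Psi(v)-Q(v)|\lesssim\psi_m(v)^2\,\frac{e^{(\coth\zeta-1)Y^2}}{Y\inf_X|\psi_m(X+iY)|^2}. \tag{B.5}
$$

To bound the infimum, evaluate (B.1) at the points $X\pm iY$. For all $\lambda\in(0,1)$,

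$$
\sum_m\lambda^m|\psi_m(X+iY)|^2=\exp\Big(\frac{2\lambda Y^2}{1-\lambda}\Big)\sum_m\lambda^m\psi_m(X)^2.
$$

Both factors on the right are power series in $\lambda$ with nonnegative coefficients. Comparing coefficients, for $1\le j\le m$,

$$
|\psi_m(X+iY)|^2\ge\psi_0^2\binom{m-1}{j-1}\frac{(2Y^2)^j}{j!}.
$$

Now fix $\lambda=e^{-2\zeta}$, so that $\coth\zeta-1=2\lambda/(1-\lambda)$. Choose $Y$ with $(\coth\zeta-1)Y^2=j$. The last display becomes

$$
e^{-j}|\psi_m(X+iY)|^2\ge\psi_0^2\,\frac{j^je^{-j}}{j!}\,\frac{1-\lambda}{\lambda^m}\left[\binom{m-1}{j-1}(1-\lambda)^{j-1}\lambda^{m-j}\right].
$$

The brackets sum to one over $j$, so some $j$ makes the bracket at least $1/m$. Also $j^je^{-j}/j!\gtrsim j^{-1/2}\asymp1/Y$. For this $j$, the fraction in (B.5) is $O(m\lambda^m)$.

Multiplying (B.5) by $e^{az^2/2-v^2}$ gives (B.4), because $Q(v)e^{-v^2}$ is a combination of the $e_k(\mu z)$ with $k<2m$. Integrating the error in (B.4) against $\mu e^{-az^2/2}e_k(\mu z)$ gives $|\tilde h_k-h_k|\lesssim me^{-2\zeta m}$. Lemma B.1 now bounds $\tilde h_k$. ∎

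**Lemma B.3 (Upper Bound).** *If $\int e^{az^2/2}\,d\Pi\le B$, then $\omega_\Pi(\varepsilon)\lesssim B\,\ell\,\varepsilon^{2\kappa(\tau,\gamma)}$. The constant is free of $B$ and uniform over $\tau$ in compact subsets of $(0,\infty)$.*

*Proof.* Let $T_k(y)=(\nu/c_0)e^{\eta k}e^{\beta y^2/2}e_k(\nu y)$. By (B.2), $\int T_k(y)\varphi(y-z)\,dy=U_k(z)$. We bound $T_k$ in two norms.

First, $f_\Pi(y)\le B\sup_z\varphi(y-z)e^{-az^2/2}\le Be^{-\beta y^2}$. Hence $\int T_k^2f_\Pi\lesssim Be^{2\eta k}$.

Second, (B.1) with parameter $2\eta$ and $u=v$ gives $e_k(u)^2\lesssim e^{2\eta k-tu^2}$. Because $t\nu^2=\beta$ by (B.3), this yields $\|T_k\|_\infty\lesssim e^{2\eta k}$.

Let $G\in\mathcal P$ satisfy $H(G,\Pi)\le\varepsilon$, and set $m=\lceil\ell/(2\eta)\rceil$, so that $e^{2\eta m}\asymp1/\varepsilon$. Write

$$
f_G-f_\Pi=2\sqrt{f_\Pi}\big(\sqrt{f_G}-\sqrt{f_\Pi}\big)+\big(\sqrt{f_G}-\sqrt{f_\Pi}\big)^2.
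$$

Integrating against $T_k$ gives, for $k\le2m$,

$$
\Big|\int U_k\,d(G-\Pi)\Big|\lesssim\sqrt B\,\varepsilon e^{\eta k}+\varepsilon^2e^{2\eta k}\lesssim B\varepsilon e^{\eta k}. \tag{B.6}
$$

The function $S_m$ is a combination of $U_0,\dots,U_{2m}$. Its coefficients are bounded by $\int e_m(u/\sqrt2)^2\,du=\sqrt2$. Since $\int S_m\,d\Pi\le B$, inequality (B.6) gives $\int S_m\,dG\lesssim B$. Lemma B.2 and (B.6) now imply

$$
\Big|\int h\,d(G-\Pi)\Big|\lesssim Bm\varepsilon\sum_{k<2m}e^{(\eta-\zeta)k}+Bme^{-2\zeta m}\lesssim B\ell\,\varepsilon^{\zeta/\eta}.
$$

Conclude with (A.1) and parts (a) and (b) of Lemma A.1. All constants used are continuous in $\tau$. ∎

**Lemma B.4 (Lower Bound).** *Suppose $\Pi(dz)\ge b_0e^{-az^2/2}\mathbf 1\{|z|>z_0\}\,dz$ for some $b_0>0$ and $z_0\ge0$. Then*

$$
\omega_\Pi(\varepsilon)\gtrsim\varepsilon^{2\kappa(\tau,\gamma)}\,\ell^{-5/4}e^{-C\sqrt\ell},
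$$

*with $C=0$ if $z_0=0$.*

*Proof.* The construction up to (B.8) works for any $t\in(0,1)$. Let $k$ be large and even, with $|h_k|\gtrsim k^{-5/4}e^{-\zeta k}$. Let $\Omega=\{u:|u|>\mu z_0\}$. We need an even function $g$, vanishing almost everywhere off $\Omega$, whose Hermite coefficients $g_j=\int ge_j$ satisfy

$$
g_j=\mathbf 1\{j=k\}\ \text{ for }j\le2k,\qquad\|g\|_2,\ \|g\|_\infty\le\Gamma.
$$

If $z_0=0$, take $g=e_k$ and $\Gamma=1$.

If $z_0>0$, we use Theorem 2.1(iii) of Beauchard, Jaming and Pravda-Starov (2021). It applies to any measurable set $\Omega$ that fills a fixed positive fraction of every interval of some fixed length, as ours does. It states that $\|f\|_{L^2(\mathbb R)}\le Ce^{C\sqrt N}\|f\|_{L^2(\Omega)}$ for all $f\in\operatorname{span}(e_0,\dots,e_N)$, with $C$ free of $N$.

The matrix $(\int_\Omega e_ie_j)_{i,j\le2k}$ therefore has an inverse of norm $e^{O(\sqrt k)}$. Let $(\alpha_j)$ be column $k$ of the inverse, and take $g=\mathbf 1_\Omega\sum_j\alpha_je_j$. This function is even, because the matrix does not couple even and odd indices. It has the required properties with $1\le\Gamma=e^{O(\sqrt k)}$.

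The measure

$$
\tilde G(dz)=\Pi(dz)+(b_0/\Gamma)\,e^{-az^2/2}g(\mu z)\,dz
$$

is symmetric and nonnegative. Let $G$ be its normalization and $\Delta=f_{\tilde G}-f_\Pi$. By (B.2) and Parseval's identity,

$$
\Delta(y)=\frac{b_0c_0}{\Gamma\mu}\,e^{-\beta y^2/2}\sum_jg_je^{-\eta j}e_j(\nu y),\qquad
\int h\,d(\tilde G-\Pi)=\frac{b_0}{\Gamma\mu}\sum_jg_jh_j. \tag{B.7}
$$

The terms with $j>2k$ contribute $O(\Gamma e^{-2\eta k})=o(e^{-\eta k})$ to the first sum and $O(\Gamma e^{-2\zeta k})=o(|h_k|)$ to the second. Since $\zeta<\eta$, we have $|\Delta(x)|=o(|h_k|/\Gamma)$. So (A.1) gives

$$
|r_G-r_\Pi|\gtrsim\Gamma^{-1}k^{-5/4}e^{-\zeta k}. \tag{B.8}
$$

Now use the value of $t$ in (B.3). As a function of $z$, the product $\varphi(y-z)e^{-az^2/2}$ is a constant times $e^{-\beta y^2}$ times a normal density with variance $1/(1+a)$. Whatever its mean, that density gives $\{|z|>z_0\}$ a probability bounded away from zero. Hence $f_\Pi(y)\gtrsim e^{-\beta y^2}$. By (A.2), (B.7) and orthogonality,

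$$
H(G,\Pi)^2\le4\int\frac{\Delta^2}{f_\Pi}\lesssim e^{-2\eta k}.
$$

Lemma B.1 lets us choose $k=\ell/\eta+O(1)$ large enough that $H(G,\Pi)\le\varepsilon$. Substituting into (B.8) proves the lemma. ∎
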